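# Worst-Case Versus Random Critical Values in Gaussian Models: The Price of Having the Power of Both

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case test and Loh's test, which maximizes the critical value over a $1-\eta$ confidence set for the nuisance parameter, typically have power advantages in different parts of the parameter space. Leeb and Pötscher showed that using the smaller of the two critical values typically violates the level. We ask whether some other valid test has the power of both, in Gaussian location models with known covariance matrix and for small $\eta$. Suppose the least favorable point is unique and well separated, Loh's size bound has some slack, and Loh's test has an advantage somewhere. Then such a test exists if and only if the acceptance region of the worst-case test is not convex. It also exists for the two-sided version of Leeb and Pötscher's post-model-selection example. For three standard moment inequality statistics it does not exist, but the unavoidable loss is exponentially small in a power of $1/\eta$. For the maximum statistic we determine this power, as well as the sharp rates at which a valid test can trade losses against gains relative to the worst-case test.

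## 1 Introduction

Let $X\sim N(\theta,\Sigma)$ be observed in $\mathbb R^k$, where $\Sigma$ is known and nonsingular, and consider the null hypothesis $\theta\in B$. Every $\theta\notin B$ is an alternative. A real-valued statistic $T$ is given, whose null distribution depends on the nuisance parameter $\beta\in B$. Write $c_\beta(v)$ for the smallest $c$ with $P_\beta(T>c)\le v$. Two critical values that give tests of level $\delta\in(0,1)$ are
$$c_{\sup}=\sup_{\beta\in B}c_\beta(\delta),\qquad c_{Loh}=\sup_{\beta\in I}c_\beta(\delta-\eta).$$
Here $0<\eta<\delta$ and $I=\{\beta\in B:X-\beta\in K_\eta\}$, where $K_\eta$ is convex and has $N(0,\Sigma)$-probability at least $1-\eta$. [Measurability of $c_{Loh}$ is assumed.] The second construction goes back to Loh (1985), Berger and Boos (1994), and Silvapulle (1996). Denote the two tests by $\phi_{\sup}$ and $\phi_{Loh}$, and their power functions by $\pi_{\sup}$ and $\pi_{Loh}$.

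Loh's test typically loses power near the least favorable $\beta$ and gains power far from it. Leeb and Pötscher (2014) examined the obvious way of securing both advantages, the critical value $c_{\min}=\min(c_{\sup},c_{Loh})$, and showed that it typically fails to hold the level. Their argument concerns tests that make all the *rejections* of the worst-case test. It leaves open whether a valid test can have all the *power* of both tests. We therefore study
$$R(\eta)=\inf_\phi\ \sup_{\theta\notin B}\big(\max\{\pi_{\sup}(\theta),\pi_{Loh}(\theta)\}-\pi_\phi(\theta)\big)_+,$$
where the infimum is over all level $\delta$ tests, randomized or not.

McCloskey (2017) and Andrews and Barwick (2012) size-correct random critical values, but do not guarantee the power of both tests. Elliott, Müller and Watson (2015) compute tests that nearly maximize weighted average power, and Ketz, McCloskey and Scherer (2025) assess numerically whether a given test is nearly optimal. The closest theoretical results are those of Birnbaum (1955), Stein (1956), and Matthes and Truax (1967), which link admissibility to convexity of acceptance regions. Admissibility is why worst-case tests for moment inequalities cannot be uniformly improved; see Canay and Shaikh (2017). It does not say how large the resulting trade-off is. We shall find that the loss can be made far smaller than any power of $\eta$, whereas Loh's test itself loses an amount of order $\eta$.

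Write $|\cdot|$ for the Euclidean norm and $\|x\|=(x'\Sigma^{-1}x)^{1/2}$. The letters $b,C$ denote positive constants that do not depend on $\eta$ and may change from line to line. Limits are for $\eta\to0$ unless stated otherwise.

**Assumption 1.** There are a finite non-empty set $B^*\subseteq B$ and an integer $N\ge1$ such that $\pi_{\sup}=\delta$ on $B^*$ and $\pi_{\sup}(\beta)\le\delta-b\,d(\beta)^{2N}$ on $B$. Here $d(\theta)=\min\{1,\min_{\beta\in B^*}\|\theta-\beta\|\}$.

**Assumption 2.** There is a $\vartheta<1$ such that, for all small $\eta$ and all $\beta\in B$,
$$P_\beta\big(\beta\notin I,\ c_{\min}<T\le c_\beta(\delta-\eta)\big)\le\vartheta\eta .$$

With $\vartheta=1$ this inequality always holds and gives the usual proof that Loh's test is valid. Both assumptions are verified in the examples of Sections 2 and 3.

Let $A=\{T\le c_{\sup}\}$ be the acceptance region of the worst-case test, and let $F=\{c_{Loh}<T\le c_{\sup}\}$ be the set of Loh's additional rejections. For $\beta\in B^*$ we have $c_\beta(\delta-\eta)>c_{\sup}$, and hence
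$$F\subseteq\{\beta\notin I\},\qquad P_\beta(F)\le\eta. \tag{1}$$
If $B^*=\{0\}$, put $\Delta=P_0(F)$. This is the amount by which the test based on $c_{\min}$ overshoots $\delta$ at the least favorable point.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $B^*=\{0\}$ and $N=1$.*

*(a) Suppose $A$ does not coincide almost everywhere with a convex set. Then for all small $\eta$ there is a non-randomized level $\delta$ test with $\pi_\phi\ge\max(\pi_{\sup},\pi_{Loh})$ everywhere.*

*(b) Suppose $A$ coincides almost everywhere with a convex set. Then $R(\eta)>0$ whenever $\pi_{Loh}>\pi_{\sup}$ at some alternative.*

*(c) Suppose $A$ is convex and semialgebraic, and its boundary contains a line segment but not the whole line through it. Suppose $\Delta>0$. Then for small $\eta$ some non-randomized level $\delta$ test has the power of both tests on a ball $\|\theta\|\le\Delta^{-1/(k+1)+o(1)}$, and*
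$$R(\eta)\le\exp\big(-\Delta^{-2/(k+1)+o(1)}\big).$$

All our tests arise by modifying the invalid test $\phi_{\sup}+\mathbf 1_F$ on a bounded set. Let $\ell=\ell(\eta)\ge\log(1/\eta)$, and let $L=L(\eta)\to\infty$ or $L=\infty$. A *repair with range $L$* is a family of functions $g=g_\eta$, vanishing outside a fixed bounded set, that satisfies the following for small $\eta$.

- **(R1)** $0\le\phi_{\sup}+g\le1$ and $\int|g|=O(\eta^{1/2})$.
- **(R2)** The function $D(\theta)=\mathbb E_\theta(g+\mathbf 1_F)$ and its derivatives of order less than $2N$ vanish on $B^*$, and $D/d^{2N}$ has a positive infimum over $\{0<d\le1/\ell\}$.
- **(R3)** $\mathbb E_\theta g>0$ whenever $d(\theta)\ge1/\ell$ and $\|\theta\|\le L$. If $L=\infty$, the support of $g_-$ also lies in the interior of the convex hull of the support of $g_+$.

By Lemma 7 in the Appendix, a repair yields a non-randomized level $\delta$ test that has the power of both tests for $\|\theta\|\le L$ and falls short by at most $e^{-(L-C)^2/2}$ elsewhere.

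Let $f$ be the $N(0,\Sigma)$ density. For a chosen point $p$ we write $g=\nu/f$, $\lambda=\Sigma^{-1}\theta$, and
$$\hat\nu(\lambda)=\int\nu(x)e^{\lambda'(x-p)}dx,\qquad\text{so that}\qquad \mathbb E_\theta g=\hat\nu(\lambda)\,e^{\lambda'p-\|\theta\|^2/2}.$$
Call $\nu$ *feasible* if it is bounded, has bounded support, and is non-negative on $A$ and non-positive off $A$. Let $u_S$ be the uniform density on a set $S$. We also use
$$\chi(s)=e^s-1-s\ \ge\ \tfrac14\min(s^2,|s|).$$

When $B^*=\{0\}$, $N=1$ and $\Delta>0$, we take $\ell=\log(1/\Delta)$ and put $v=\mathbb E_0[(X-p)\mathbf 1_F]$. Splitting this expectation at $|X|=C\sqrt\ell$ gives $|v|\le C\Delta\sqrt\ell$. The transform of $\mathbf 1_Ff$ is at least $\Delta+v'\lambda$, with equality at $\lambda=0$. Hence (R2) holds if, for some $t>0$,
$$\hat\nu(0)=-\Delta,\qquad \hat\nu(\lambda)\ge-\Delta-v'\lambda+bt|\lambda|^2\quad\text{for }\|\theta\|\le1/\ell. \tag{2}$$

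**Proof of Theorem 1.** (a) If $\Delta=0$, the worst-case test itself will do. So let $\Delta>0$ and put $t=\Delta\ell^3$.

Almost all of $A$ lies in the convex hull of its Lebesgue density points. By hypothesis, the interior of this hull therefore contains a density point $p$ of $A^c$. Choose finitely many density points $p+q_i$ of $A$ whose convex hull contains $p$ in its interior. The $q_i$ span $\mathbb R^k$, and $\sum w_iq_i=0$ for some $w_i>0$. By the density property, every small ball around $p$ contains a set $S\subseteq A^c$ of positive measure with $S+q_i\subseteq A$ for all $i$. Fix such a set and define
$$\nu=\sum_i(tw_i+a_i)(u_{S+q_i}-u_S)-\Delta u_S. \tag{3}$$
Here the numbers $a_i=O(\Delta\sqrt\ell)$ are chosen so that $a:=\sum a_iq_i$ equals $\Delta\nabla\hat u_S(0)-v$. Then $\nu$ is feasible and $O(t)$, which gives (R1). Moreover,
$$\hat\nu(\lambda)=\hat u_S(\lambda)\Big[\sum_i(tw_i+a_i)\chi(\lambda'q_i)+t\lambda'\sum_iw_iq_i+a'\lambda-\Delta\Big], \tag{4}$$
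and consequently
$$\hat\nu(\lambda)\ge\hat u_S(\lambda)\big[bt\min(|\lambda|^2,|\lambda|)+a'\lambda-\Delta\big]. \tag{5}$$
For $\|\theta\|\ge1/\ell$, the first term in the bracket is at least $b\Delta\ell^2|\lambda|$ and the other two are $O(\Delta\ell|\lambda|)$. This gives (R3) with $L=\infty$. For $\|\theta\|\le1/\ell$ we have
$$\hat u_S(\lambda)(a'\lambda-\Delta)=-\Delta-v'\lambda+O(\Delta\sqrt\ell\,|\lambda|^2),$$
which gives (2). Lemma 7 now applies.

(b) By the Neyman–Pearson lemma, every test $\psi$ satisfies
$$\mathbb E_\theta\psi\ge\gamma\quad\Longrightarrow\quad\mathbb E_0\psi\ge\Phi\big(\Phi^{-1}(\gamma)-\|\theta\|\big). \tag{6}$$
Suppose $\pi_{Loh}(\theta)\ge\pi_{\sup}(\theta)+2\gamma$ at an alternative $\theta$, with $\gamma>0$. A test that falls short of $\pi_{Loh}(\theta)$ by at most $\gamma$ has $\mathbb E_\theta[\phi\mathbf 1_A]\ge\gamma$. By (6) and Lemma 8,
$$R(\eta)\ge\min\big\{\gamma,\ \exp\big(-Cm^{-2}\log^2(e/m)\big)\big\},\qquad m=\Phi\big(\Phi^{-1}(\gamma)-\|\theta\|\big). \tag{7}$$

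(c) Now $\sum w_iq_i$ will point into $A$, and we must cancel its contribution to (4). Note that the hypothesis forces $k\ge2$.

The line through the segment misses the interior of $A$, so it meets $\partial A$ in a closed interval. Let $p$ be an endpoint of this interval, and let $e$ be the direction along the line pointing away from it. Let $p+n$ be an interior point of $A$. For small $|s|$ put
$$\psi(s)=\inf\{h:p+se+hn\in\bar A\}.$$
This function is convex and semialgebraic. It vanishes for $s\le0$ and is positive for $s>0$. By its Puiseux expansion, there is an $M\ge2$ with $\psi(2s)\le M\psi(s)$ for small $s>0$.

With $\alpha=1/(6M)$, define $\gamma_{-2},\dots,\gamma_2$ by
$$\sum_{i=-2}^2\gamma_ie^{iU}=(1-e^{-U})^2(\alpha e^{2U}-e^U+\alpha^{-1}).$$
Then $\gamma_{-2}$, $\gamma_0$ and $\gamma_2=\alpha$ are positive, while $\gamma_{-1}=-(1+2/\alpha)$ and $\gamma_1=-(1+2\alpha)$. Put $(h_{-2},\dots,h_2)=(0,-2\varepsilon,0,1,3M)$, and fix $\varepsilon\in(0,1/2)$ so small that
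$$\mu:=-\sum_i\gamma_ih_i=\tfrac12+2\alpha-2\varepsilon(1+2/\alpha)>0.$$
The function $\Gamma(U,V)=\sum_i\gamma_ie^{iU+h_iV}$ satisfies, for $|V|\le1$,
$$\Gamma(U,0)\ge b\min(U^2,1)e^{2|U|},$$
$$|\Gamma(U,V)-\Gamma(U,0)+\mu V|\le C\big(|V|\min(|U|,1)+V^2\big)e^{2|U|}.$$
Treating $|U|\le1$ and $|U|>1$ separately, we obtain
$$\Gamma(U,V)\ge-\mu V-CV^2\qquad\text{for all }U\text{ and all sufficiently small }|V|. \tag{8}$$

Let $t=\Delta\ell^3$, $\sigma=\Delta^{1/(k+1)}\ell^2$ and $L=1/(\sigma\ell)$. Let $s_0>0$ solve $\psi(s_0)=2\sigma$; then $s_0\to0$. Let $S$ be the ball with center $p+\varepsilon\sigma n$ and radius $b_0\sigma$, and put $S_i=S+is_0e+h_i\sigma n$. Measured along $n$, the center of $S_i$ is at least $\varepsilon\sigma$ inside $A$ for even $i$, and at least $\varepsilon\sigma$ outside $A$ for odd $i$.

By convexity, if $x\in\bar A$ is near $p$ and $0<s\le1$, the ball of radius $bs$ around $x+sn$ lies in $A$. For a small constant $b_0$, this shows that $S_i\subseteq A$ for even $i$. It also shows that $S_i\subseteq A^c$ for odd $i$, since otherwise the boundary point reached from the center of $S_i$ along $n$ would be interior.

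Choose finitely many interior points $p+q_i$ of $A$ and weights $w_i>0$ such that the $q_i$ span $\mathbb R^k$ and $\sum w_iq_i=n$. Let $\nu$ be the expression (3) plus
$$\frac{t}{\mu\sigma}\sum_{i=-2}^2\gamma_iu_{S_i}.$$
The total weight on $S_0=S$ is positive for small $\eta$, so $\nu$ is feasible. Also $\sup|\nu|=O(t\sigma^{-k-1})\to0$ and $\int|\nu|=O(t/\sigma)=O(\Delta^{1/2})$, which gives (R1).

The added term has integral zero. By (8), for $\|\theta\|\le L$ it adds to the bracket in (4) the quantity
$$\frac{t}{\mu\sigma}\Gamma(s_0\lambda'e,\sigma\lambda'n)\ge-t\lambda'n-Ct\sigma|\lambda|^2.$$
Since $\sigma L\to0$, inequality (5) holds for $\|\theta\|\le L$. As in part (a), we obtain a repair with range $L$, and Lemma 7 completes the proof. ∎

**Remark 2.** The shape of $A$ matters in (c). Suppose instead that $T=\int(dP_\theta/dP_0)\,d\Pi$ for a prior $\Pi$ on the alternatives. Then every level $\delta$ test satisfies
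$$\int(\pi_{\sup}-\pi_\phi)\,d\Pi\ge\mathbb E_0[(\phi_{\sup}-\phi)(T-c_{\sup})]\ge\mathbb E_0[\phi\,(c_{\sup}-T)_+].$$
Thus additional rejections are paid for at a linear rate when the worst-case test is a Bayes test.

## 2 A First Example: Testing Post-Model-Selection

Leeb and Pötscher (2014) consider a Gaussian regression with two regressors and known variance, in which a pretest decides whether the second regressor is kept. Let $X_1,X_2$ be the standardized least-squares estimators in the full model, with $X_1$ centered at the hypothesized value. They have unit variances and correlation $\rho$, and $B=\{0\}\times\mathbb R$.

Against the one-sided alternatives of that paper, the test based on $X_1$ alone is uniformly most powerful, so our question has a trivial answer. We consider two-sided alternatives and the statistic
$$T=|X_1|\,\mathbf 1(|X_2|>c^\circ)+\frac{|X_1-\rho X_2|}{\sqrt{1-\rho^2}}\,\mathbf 1(|X_2|\le c^\circ),$$
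where $c^\circ$ is the pretest cut-off. The confidence interval is the usual one, corresponding to $K_\eta=\{|x_2|\le\Phi^{-1}(1-\eta/2)\}$. Least favorable points other than the origin now come in pairs, so Theorem 1 does not suffice.

**Theorem 3.** *Let $0<|\rho|<1$, $c^\circ>0$ and $0<\delta<1$. For all small $\eta$ there is a non-randomized level $\delta$ test with $\pi_\phi\ge\max(\pi_{\sup},\pi_{Loh})$ everywhere.*

**Proof.** By symmetry we may take $\rho>0$.

*The assumptions.* Let $q=\Phi^{-1}(1-\delta/2)$ and let $Z$ be standard normal. Integrating over $\beta=(0,\beta_2)$ gives
$$\int\big[P_\beta(T\le q)-(1-\delta)\big]d\beta_2=\int_{-c^\circ}^{c^\circ}\Big[\Pr\big(|Z-\rho x|\le q\sqrt{1-\rho^2}\big)-\Pr(|Z|\le q)\Big]dx<0.$$
Hence $c_{\sup}>q$. The law of $T$ is continuous in $\beta$ in total variation and tends to that of $|Z|$ as $|\beta|\to\infty$. Its distribution function is continuous and strictly increasing on $(0,\infty)$. So $c_\beta(\delta)$ is continuous with limit $q$, and its supremum is attained.

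The function $\delta-\pi_{\sup}$ is thus non-negative and analytic on the line $B$, has a zero, and has a positive limit at infinity. Its zeros are finite in number and of finite order, which gives Assumption 1. Given $X_2$, the event $T\le\sup_\beta c_\beta(\delta/2)$ confines $X_1$ to an interval of bounded length. Its conditional probability is therefore bounded away from one, which gives Assumption 2.

*A corner of $A$.* Let $p=(\rho c^\circ-c_{\sup}\sqrt{1-\rho^2},\,c^\circ)$. The closed convex hull of $A$ is a strip parallel to the $x_2$-axis that contains $p$ in its interior. Choose finitely many disjoint discs in $A$ such that the convex hull of their centers contains a disc of radius $r>0$ around $p$. The indicator $\nu_*$ of their union satisfies $\hat\nu_*(\lambda)\ge be^{r|\lambda|}$. Let $\mathcal U$ be a small disc around $p$, of radius at most $r/2$, in which $A$ coincides with a cone with vertex $p$.

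No analytic function $h\not\equiv0$ is non-negative on $A\cap\mathcal U$ and non-positive on $\mathcal U\setminus A$. To see this, consider the line through $p$ on which $x_1-\rho x_2$ is constant. For $x_2<c^\circ$ it separates $A$ from $A^c$, so $h$ would vanish along it to odd order. For $x_2>c^\circ$ the decision is the same on both sides, so the order would be even.

Let $V$ be any finite-dimensional space of analytic functions. The functionals $h\mapsto\int h\nu$, with $\nu$ feasible and supported in $\mathcal U$, form a convex cone in the dual of $V$. By the preceding paragraph this cone lies in no half-space, so it is the whole dual. Representing a basis and its negatives, we can represent every functional with $\sup|\nu|$ bounded by a constant times its norm. This has two consequences.

(i) The derivatives of $\hat\nu$ of orders $0,\dots,2N-1$ at the points $\lambda_i\in\Sigma^{-1}B^*$, which we call its *jets*, can be prescribed, with $\sup|\nu|$ bounded by $C$ times their size.

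(ii) For every polynomial $P$ and every $0<\sigma<1/2$, there is a feasible $\nu$ supported in $\mathcal U$ with $|\hat\nu(\lambda)-P(\lambda)|\le C_P\,\sigma e^{r|\lambda|/2}$ for all complex $\lambda$.

For (ii), let $m$ be the degree of $P$. Prescribe the moments so that the Taylor polynomial of degree $m$ of the transform is $P(\lambda/\sigma)$. This requires absolute mass $O(\sigma^{-m})$. Now shrink the resulting measure towards $p$ by the factor $\sigma$, which preserves feasibility because $A$ is locally a cone. The Taylor polynomial becomes $P$, and the remainder is $O(\sigma|\lambda|^{m+1}e^{\sigma r|\lambda|/2})$.

*The repair.* Let $P_1$ be a polynomial with the same jets as $\hat\nu_*$, and let $Q(\lambda)=\prod_i|\lambda-\lambda_i|^{2N}$. On compact sets $|\hat\nu_*-P_1|\le CQ$, and for large $|\lambda|$ we have $\hat\nu_*-P_1\ge\hat\nu_*/2$. So for a large constant $M$,
$$\hat\nu_*-P_1+MQ\ge b\,d(\theta)^{2N}e^{r|\lambda|}.$$
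Approximate $MQ-P_1$ by (ii), and remove the $O(\sigma)$ error in the jets by (i). By Cauchy's estimates, the remaining error is at most $C\sigma d(\theta)^{2N}e^{r|\lambda|/2}$. For a small fixed $\sigma$, adding $\nu_*$ therefore gives a feasible $\nu_0$ with vanishing jets and
$$\hat\nu_0(\lambda)\ge b\,d(\theta)^{2N}e^{r|\lambda|}.$$

Let $\ell=\log(1/\eta)$. By (1) and Hölder's inequality, the transform of $\mathbf 1_Ff$ and its derivatives up to order $2N$ are $O(\eta^{9/10})$ on $\{d\le1/\ell\}$. By (i), its jets are cancelled by a feasible $\nu_1=O(\eta^{9/10})$ supported in $\mathcal U$. Put $\nu=\eta^{2/3}\nu_0+\nu_1$.

Condition (R1) is clear, and (R2) follows from Taylor's formula. Condition (R3) holds with $L=\infty$, because $|\hat\nu_1|\le C\eta^{9/10}e^{r|\lambda|/2}$ and $\eta^{9/10}=o(\eta^{2/3}\ell^{-2N})$. Apply Lemma 7. ∎

## 3 A Second Example: Moment Inequalities

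Throughout this section $k\ge2$, $0<\delta<1/2$, $B=(-\infty,0]^k$, and $\Sigma$ is an arbitrary nonsingular correlation matrix. We consider the maximum statistic and the square roots of the modified method of moments and likelihood ratio statistics:
$$T(x)=\max_jx_j,\qquad T(x)=|x_+|,\qquad T(x)=\min_{\beta\in B}\|x-\beta\|. \tag{9}$$
Take $K_\eta=\{\min_jx_j\ge-\bar z\}$, with $\bar z$ chosen to give coverage exactly $1-\eta$. Loh's test is then the Gaussian version of the two-step test of Romano, Shaikh and Wolf (2014). The least favorable point is the origin. Write $c=c_{\sup}$ and
$$\kappa=\min\{\|x\|^2:\min_jx_j\le-1,\ \max_jx_j=0\}\ \ge1.$$
Thus $\kappa=1$ for independent coordinates, and $\kappa=1/(1-\Sigma_{12}^2)$ for $k=2$.

For the maximum statistic, let $\omega_{ij}$ be the integral of $f$ over $\{x_i=x_j=c,\ x_l\le c\text{ for }l\ne i,j\}$ with respect to the remaining $k-2$ coordinates. [For $k=2$ this is $f(c,c)$.] Put $\omega=\sum_{i<j}\omega_{ij}$. Define $R^*(\eta)$ like $R(\eta)$, but with the infimum restricted to tests that reject on $F$, that is, to tests that keep all of Loh's additional rejections.

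**Theorem 4.** *(a) For each statistic in (9), $\Delta=\eta^{\kappa+o(1)}$ and*
$$\exp\big(-\eta^{-2\kappa+o(1)}\big)\le R(\eta)\le\exp\big(-\eta^{-2\kappa/(k+1)+o(1)}\big).$$

*(b) For the maximum statistic,*
$$R(\eta)=\exp\big(-\eta^{-\kappa+o(1)}\big),\qquad R^*(\eta)=\exp\Big(-\Big(1-\frac{\pi^2}{12}+o(1)\Big)\frac{\omega}{\Delta}\Big).$$
*The upper bounds are achieved by non-randomized tests that have the full power of both tests for $\|\theta\|\le b\Delta^{-1/2}$.*

The mechanism in (b) is as follows. Rounding the edges of $A$ at scale $1/L$ and slightly adjusting its faces frees null probability of order $L^{-2}$, which pays for $F$. Only alternatives at distance beyond $L$ are harmed, and there the changes in power are at most about $e^{-L^2/2}$.

**Proof.** (a) Lemma 9 verifies the hypotheses of Theorem 1(c) and gives the order of $\Delta$. This proves the upper bound. The lemma also provides alternatives $\theta_\eta$ with $\|\theta_\eta\|^2\sim2\log(1/\Delta)$ at which Loh's test gains at least a constant $2\gamma_0$. So (7) holds with $m=\Delta^{1+o(1)}$, proving the lower bound.

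(b) Apply Lemmata 10 and 7 with $\Delta L^2$ equal to any constant in $(0,(2-\pi^2/6)\omega)$. This gives the upper bound for $R^*$, and hence for $R\le R^*$.

For the lower bounds, let $\phi$ be a level $\delta$ test with $\pi_\phi\ge\pi_{\sup}-\epsilon$ at all alternatives, and put $L=\sqrt{2\log(1/\epsilon)}$. By Lemma 11, as $\epsilon\to0$,
$$\mathbb E_0[\phi\,\mathbf 1(T\le c-s)]\le\big(2-\pi^2/6+o(1)\big)\,\omega L^{-2}\qquad\text{whenever }sL\to\infty. \tag{10}$$
Suppose also that $\pi_\phi(\theta)\ge\pi_{\sup}(\theta)+\gamma$ for some $\theta$ and a fixed $\gamma>0$. Since $P_\theta(c-s<T\le c)\le ks$, the choice $s=\gamma/(2k)$ gives $\mathbb E_\theta[\phi\,\mathbf 1(T\le c-s)]\ge\gamma/2$. Then (6) and (10) imply
$$\|\theta\|^2\ge(2-o(1))\log\log(1/\epsilon). \tag{11}$$
Taking $\theta=\theta_\eta$ and $\gamma=\gamma_0$ rules out a shortfall of $\epsilon=\exp(-\Delta^{-1-\xi})$ for every fixed $\xi>0$ and small $\eta$. This is the lower bound for $R$.

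Finally, suppose $\phi$ rejects on $F$, and take $\epsilon=\exp(-M/\Delta)$ for a constant $M$. By Lemma 9, $\|x\|^2\ge(2-o(1))\log(1/\Delta)$ on $F$. Integrating $f$ over the slabs $\{c-s<x_j\le c\}$ therefore gives
$$P_0(F\cap\{T>c-s\})\le s\Delta^{1-o(1)}.$$
For $s=\Delta^{1/4}$ this is $o(\Delta)$, and $sL\to\infty$. So (10) yields
$$(1-o(1))\Delta\le\big(2-\pi^2/6+o(1)\big)\frac{\omega\Delta}{2M}.$$
For small $\eta$ this is impossible if $M>(1-\pi^2/12)\omega$. ∎

The same arguments determine the trade-off without any reference to Loh's test. Let $G_\epsilon(\theta)$ be the supremum of the gain $\pi_\phi(\theta)-\pi_{\sup}(\theta)$ over all level $\delta$ tests that satisfy $\pi_\phi\ge\pi_{\sup}-\epsilon$ at every alternative.

**Theorem 5.** *Let $T$ be the maximum statistic, and let $\epsilon\to0$.*

*(a) For every fixed alternative $\theta$, $G_\epsilon(\theta)$ is of exact order $(\log(1/\epsilon))^{-3/4}$. One family of tests attains this order at all fixed alternatives.*

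*(b) For every sufficiently small fixed $\gamma>0$,*
$$\inf\{\|\theta\|:\theta\notin B,\ G_\epsilon(\theta)\ge\gamma\}\sim\sqrt{2\log\log(1/\epsilon)}.$$

**Proof.** Fix $\xi\in(0,1/2)$, and put $L=2\sqrt{\log(1/\epsilon)}$ and $\eta=L^{-(2+\xi)/\kappa}$. Then $\Delta=L^{-2-\xi+o(1)}$, so Lemmata 10 and 7 apply. The resulting test loses at most $\epsilon$ and gains at least $b(\theta)L^{-3/2}$ at each fixed alternative. It also gains at least $2\gamma_0$ at $\theta_\eta$, where $\|\theta_\eta\|^2\sim(2+\xi)\log\log(1/\epsilon)$. Since $\xi$ is arbitrary, this and (11) prove (b).

It remains to prove the upper bound in (a). Now let $L=\sqrt{2\log(1/\epsilon)}$, use the notation of Lemma 11, and put $w=dP_\theta/dP_0$. The gain of a test that loses at most $\epsilon$ is bounded by
$$\mathbb E_0[\phi\mathbf 1_Aw]\le L^{1/2}\,\mathbb E_0[\phi\mathbf 1_A\Psi_-]+P_\theta\big(X\in A,\ \Psi_-\le wL^{-1/2}\big).$$
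The first term is $O(L^{-3/2})$ by Lemma 11. On the event in the second term, let $U_j$ be the largest of the $U_i$. Then either $1-U_j\le2kU_i$ for some $i\ne j$, or $1-U_j\le2wL^{-1/2}$.

The first possibility, together with $U_i\le U_j\le1$, confines $(LY_i,LY_j)$ to a set of finite area. It thus has probability $O(L^{-2})$. The second implies either $w\ge L^{1/2}/4$, which has probability $O(L^{-2})$, or $|Y_j|\le4wL^{-3/2}$. Under the measure $(1+w)^3dP_\theta$ the variable $Y_j$ has a bounded density, so
$$P_\theta(|Y_j|\le4wL^{-3/2})\le\sum_{n\ge1}n^{-3}\,\mathbb E_\theta\big[(1+w)^3\mathbf 1(|Y_j|\le4nL^{-3/2})\big]=O(L^{-3/2}).\qquad∎$$

**Remark 6.** (i) For small $\eta$, Loh's test loses at least $(1-\vartheta)\eta$ near the origin, and $F$ lies outside the ball of radius $\Phi^{-1}(1-\eta)$; see the proof of Lemma 7. If it is tuned to lose at most $\epsilon$, it can gain a fixed amount only at distance $(1-o(1))\sqrt{2\log(1/\epsilon)}$ or more. Theorem 5(b) shows that the optimal distance has an iterated logarithm instead.

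(ii) The results concern fixed $k$, $\Sigma$ and $\delta$, and give no numerical bound at a particular $\eta$. The tests are not claimed to be monotone. For the last two statistics in (9), we have not determined the exact exponent in Theorem 4(a).

## 4 References

Andrews, D. W. K. & P. J. Barwick (2012): Inference for Parameters Defined by Moment Inequalities: A Recommended Moment Selection Procedure. *Econometrica* 80, 2805–2826.

Ball, K. (1993): The Reverse Isoperimetric Problem for Gaussian Measure. *Discrete and Computational Geometry* 10, 411–420.

Berger, R. L. & D. D. Boos (1994): P Values Maximized Over a Confidence Set for the Nuisance Parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Birnbaum, A. (1955): Characterizations of Complete Classes of Tests of Some Multiparametric Hypotheses, with Applications to Likelihood Ratio Tests. *Annals of Mathematical Statistics* 26, 21–36.

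Canay, I. A. & A. M. Shaikh (2017): Practical and Theoretical Advances in Inference for Partially Identified Models. In *Advances in Economics and Econometrics: Eleventh World Congress*, Vol. 2. Cambridge University Press.

Dvoretzky, A., A. Wald & J. Wolfowitz (1951): Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games. *Annals of Mathematical Statistics* 22, 1–21.

Elliott, G., U. K. Müller & M. W. Watson (2015): Nearly Optimal Tests When a Nuisance Parameter Is Present Under the Null Hypothesis. *Econometrica* 83, 771–811.

Ketz, P., A. McCloskey & J. Scherer (2025): Numerical Analysis of Test Optimality. arXiv:2512.19843.

Leeb, H. & B. M. Pötscher (2014): Testing in the Presence of Nuisance Parameters: Some Comments on Tests Post-Model-Selection and Random Critical Values. arXiv preprint, first version September 2012.

Loh, W.-Y. (1985): A New Method for Testing Separate Families of Hypotheses. *Journal of the American Statistical Association* 80, 362–368.

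Matthes, T. K. & D. R. Truax (1967): Tests of Composite Hypotheses for the Multivariate Exponential Family. *Annals of Mathematical Statistics* 38, 681–697.

McCloskey, A. (2017): Bonferroni-Based Size-Correction for Nonstandard Testing Problems. *Journal of Econometrics* 200, 17–35.

Romano, J. P., A. M. Shaikh & M. Wolf (2014): A Practical Two-Step Method for Testing Moment Inequalities. *Econometrica* 82, 1979–2002.

Silvapulle, M. J. (1996): A Test in the Presence of Nuisance Parameters. *Journal of the American Statistical Association* 91, 1690–1693.

Stein, C. (1956): The Admissibility of Hotelling's $T^2$-Test. *Annals of Mathematical Statistics* 27, 616–623.

## A Appendix

We use two known facts.

- **Lyapunov's theorem** (see Dvoretzky, Wald and Wolfowitz (1951)). Given finitely many Lebesgue integrable functions on a set, any $[0,1]$-valued function on that set can be replaced by an indicator without changing its integrals against them.
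- **The Gaussian boundary bound** (Ball (1993)). We have $P_\theta(0<\operatorname{dist}(X,K)\le s)\le Cs$, uniformly in $\theta$, $s>0$ and convex sets $K$.

**Lemma 7.** *Let Assumptions 1 and 2 hold, and let $g$ be a repair with range $L$. For small $\eta$ there is a non-randomized level $\delta$ test that rejects on $F$ and satisfies $\pi_\phi\ge\max(\pi_{\sup},\pi_{Loh})$ for $\|\theta\|\le L$. If $L<\infty$, it falls short by at most $e^{-(L-C)^2/2}$ elsewhere, and it exceeds both powers by at least $\mathbb E_\theta g/2$ on the set in (R3).*

**Proof.** *Removing randomization.* Fix $\eta$. Partition $\{g\ne0\}$ into finitely many cells of small diameter on which $g$ has constant sign. On each cell, replace $|g|$ by an indicator with the same integrals against the $\theta$-derivatives of orders $0,\dots,2N-1$ of the normal density at the points of $B^*$. Keep the signs, and call the result $\tilde g$.

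As the mesh tends to zero, $\mathbb E_\theta(\tilde g-g)$ and each of its derivatives tend to zero uniformly on compact sets. By Taylor's formula, so does $\mathbb E_\theta(\tilde g-g)/d(\theta)^{2N}$. For $L<\infty$, a fine partition thus preserves (R1)–(R3), with $\mathbb E_\theta\tilde g\ge\mathbb E_\theta g/2$ in (R3).

For $L=\infty$, there are finitely many points $x_i$ in the support of $g_+$ and an $s>0$ such that
$$\max_i\lambda'x_i\ge\lambda'x+2s|\lambda|\qquad\text{for all }\lambda\text{ and all }x\text{ in the support of }g_-.$$
For all fine partitions, $\tilde g_+$ has mass bounded away from zero within distance $s$ of each $x_i$. Hence $\mathbb E_\theta\tilde g>0$ outside a compact set that does not depend on the partition, and the preceding argument applies inside it. From now on write $g$ for $\tilde g$.

*The test.* Put $z=\Phi^{-1}(1-\eta)$. By the separating hyperplane theorem, $K_\eta$ contains $\{\|x\|<z\}$. By (1), $F$ is then at distance at least $z$ from $B^*$, and so misses the support of $g$ for small $\eta$. Thus $\phi=\phi_{\sup}+\mathbf 1_F+g$ is a non-randomized test.

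*Level.* Within distance $4z/5$ of $B^*$, the function $D$ and its derivatives of order $2N$ tend to zero uniformly. This is because $\int|g|\to0$ and $F$ is at distance at least $z/5$. By (R2), $D\le o(1)\,d^{2N}$ there. Assumption 1 gives $\pi_\phi=\pi_{\sup}+D\le\delta$ at these null points.

At every other $\beta\in B$ we have $\pi_{\sup}(\beta)\le\delta-b\le\delta-\eta$, so $c_\beta(\delta-\eta)\le c_{\sup}$. Therefore $c_{\min}\ge c_\beta(\delta-\eta)$ on $\{\beta\in I\}$, and Assumption 2 gives
$$\pi_\phi(\beta)\le\delta-(1-\vartheta)\eta+\mathbb E_\beta g.$$
Since $|\mathbb E_\beta g|\le C\eta^{1/2}e^{-(4z/5-C)^2/2}=o(\eta)$, the test has level $\delta$.

*Power.* We have $\pi_\phi(\theta)\ge\max(\pi_{\sup},\pi_{Loh})(\theta)+\mathbb E_\theta g$. This proves all claims for $d(\theta)\ge1/\ell$, by (R3) and the boundedness of the support of $g$.

Now let $\|\theta-\beta\|\le1/\ell$ with $\beta\in B^*$. By (R2), $\pi_\phi(\theta)\ge\pi_{\sup}(\theta)$. With $F'=\{c_{\sup}<T\le c_{Loh}\}$, Assumption 2 gives
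$$P_\beta(F')-P_\beta(F)=\delta-\pi_{Loh}(\beta)\ge(1-\vartheta)\eta.$$
On $\{\|x-\beta\|\le2z\}$ we have $dP_\theta/dP_\beta=1+o(1)$, because $z/\ell\to0$. The complement has probability $o(\eta)$ under both measures. Since $P_\beta(F)\le\eta$, it follows that $\pi_{\sup}(\theta)-\pi_{Loh}(\theta)=P_\theta(F')-P_\theta(F)>0$. ∎

The next lemma is a quantitative form of the argument of Birnbaum (1955) and Stein (1956).

**Lemma 8.** *Let $A$ be convex, $0\in B$ and $\pi_{\sup}(0)=\delta$. If a level $\delta$ test has $\mathbb E_0[\phi\mathbf 1_A]\ge m>0$, then $\pi_{\sup}-\pi_\phi\ge\exp(-Cm^{-2}\log^2(e/m))$ at some alternative.*

**Proof.** We may assume that $\Sigma$ is the identity. The level constraint gives $\mathbb E_0[(1-\phi)\mathbf 1_{A^c}]\ge m$. Discard the points within distance $s=bm$ of $A$ and those with $|x|>r=C/m$. For suitable constants, mass at least $m/2$ remains.

Cover the remaining set by at most $(e/m)^C$ pieces of diameter at most $s/2$. One piece $Q$ has $\mathbb E_0[(1-\phi)\mathbf 1_Q]\ge(m/e)^C$. By separation there is a unit vector $u$ with $u'x\ge h+s/2$ on $Q$, where $h=\sup_Au'x$. Note that $\Phi^{-1}(1-\delta)\le h\le r$. For $L>0$,
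$$1-\pi_{\sup}(Lu)\le e^{Lh-L^2/2},\qquad1-\pi_\phi(Lu)\ge e^{Lh-L^2/2}\,e^{Ls/2}(m/e)^C.$$
Take $L=C'm^{-1}\log(e/m)$ with $C'$ large. The first bound is then below $1-\delta$, so $Lu\notin B$. The second is at least twice the first. The loss at $Lu$ is therefore at least $e^{Lh-L^2/2}\ge e^{-L^2}$. ∎

**Lemma 9.** *In the setting of Section 3, each statistic in (9) satisfies the hypotheses of Theorem 1(c), and $\Delta=\eta^{\kappa+o(1)}$. On $F$ we have $\|x\|^2\ge(2-o(1))\log(1/\Delta)$. There are a constant $\gamma_0>0$ and alternatives $\theta_\eta$ with $\|\theta_\eta\|^2\sim2\log(1/\Delta)$ and $\pi_{Loh}(\theta_\eta)\ge\pi_{\sup}(\theta_\eta)+2\gamma_0$ for small $\eta$.*

**Proof.** Each statistic is convex, Lipschitz, positively homogeneous, semialgebraic and non-decreasing in every coordinate, and $T(x)\ge\max_jx_j$. Moreover,
$$T(x)=x_j\qquad\text{if }x_j>0\text{ and }x_l\le-x_j\text{ for all }l\ne j. \tag{12}$$
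[For the third statistic take $\beta=x-x_j\Sigma e_j$, where $e_j$ is the $j$-th unit vector.] The distribution function of $T$ is continuous and strictly increasing on $(0,\infty)$. It follows that $c=c_0(\delta)>0$ and $\pi_{\sup}(0)=\delta$. Also $c_{Loh}=c_{\hat\beta}(\delta-\eta)$, where $\hat\beta_j=\min(X_j+\bar z,0)$. By (12), $\partial A$ contains a half-line parallel to a coordinate axis. It does not contain the whole line, since $T\ge\max_jx_j$.

*Assumption 1.* For $0<s\le1$, monotonicity and (12) give
$$\delta-\pi_{\sup}(-se_j)\ge P_0(c<X_j\le c+s,\ X_l\le-c\text{ for }l\ne j)\ge bs.$$
Monotonicity now yields Assumption 1 with $B^*=\{0\}$ and $N=1$.

*Assumption 2.* Neither test rejects when $X\in B$. For the maximum statistic this holds because $c_{Loh}\ge\max_j\hat\beta_j\ge T$, and for the others because $c_{Loh}\ge0=T$. So for $\eta\le\delta/2$ the event in Assumption 2 lies in
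$$\bigcup_j\Big\{X_j-\beta_j<-\bar z,\ \ 0<\max_{l\ne j}X_l\le c_0(\delta/2)\Big\}.$$
Given $X_j$, the other coordinates are normal with a fixed nonsingular covariance matrix. If their conditional means are all non-positive, they are all negative with probability at least $b$. Otherwise one of them exceeds $c_0(\delta/2)$ with probability at least $b$. So the union has probability at most $(1-b)k\Phi(-\bar z)$. Finally, $k\Phi(-\bar z)\sim\eta$, because the pairwise joint tails of a nonsingular normal vector are negligible.

*The set $F$.* We have $F\subseteq\{\min_jx_j<-\bar z,\ 0<\max_jx_j\le c\}$. Hence $\|x\|\ge\bar z\sqrt\kappa-C$ on $F$.

Let $x^*$ attain the minimum defining $\kappa$, with $x^*_j\le-1$ and $x^*_i=0$. Starting from $\bar zx^*-e_j$, increase coordinate $i$ until $T=c$. The increase is at most $c$. The resulting point $\theta_\eta$ is an alternative, and $\|\theta_\eta\|=\bar z\sqrt\kappa+O(1)$.

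Since $\pi_{\sup}(-e_j)<\delta$, we have $c_{-e_j}(\delta-\eta)\le c-b$ for small $\eta$. By monotonicity and the Lipschitz property, $F$ therefore contains a cube $\theta_\eta-[0,b]^k$ of fixed size. As $\bar z^2\sim2\log(1/\eta)$, this gives $\Delta=\eta^{\kappa+o(1)}$ and $P_{\theta_\eta}(F)\ge b$.

It remains to show that $P_\theta(c<T\le c_{Loh})\to0$ uniformly in $\theta$. We have $c_{Loh}\le c_0(\delta-\eta)=c+s$ with $s\to0$. If $T(x)\le c+s$, the coordinatewise minimum of $x$ and $cx/(c+s)$ belongs to $A$ and is within $Cs$ of $x$. The Gaussian boundary bound completes the proof. ∎

**Lemma 10.** *Let $T$ be the maximum statistic. Suppose $L\ge\Delta^{-2/5}$ and $\limsup\Delta L^2<(2-\pi^2/6)\omega$. Then there is a repair with range $L$. For each fixed $\theta\ne0$ and small $\eta$, it satisfies $\mathbb E_\theta g\ge b(\theta)L^{-3/2}$ with $b(\theta)>0$.*

**Proof.** Take $p=(c,\dots,c)'$ and use the coordinates $y=x-p$. Note that $\ell=O(\log L)$. Put $\omega_j=\sum_{i\ne j}\omega_{ij}$, and choose $\varepsilon>0$ with
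$$\pi^2\omega/6+\limsup\Delta L^2<2(1-3\varepsilon)\omega.$$
The set $H=\{(s_1,s_2)\in[0,\infty)^2:e^{-s_1}+e^{-s_2}>1\}$ satisfies
$$\iint_H1=-\int_0^\infty\log(1-e^{-s})\,ds=\frac{\pi^2}6,\qquad\iint_He^{-s_1}=1. \tag{13}$$

*Edges.* For a large constant $r$ let
$$W_{ij}=\{y:(-Ly_i,-Ly_j)\in H\cap[0,r]^2,\ \ -r\le y_l\le-1/r\text{ for }l\ne i,j\}.$$
For small $\eta$, the sets $W_{ij}$ with $i<j$ are disjoint subsets of $A$. Let $W$ be their union. By (13) we can fix $r$ so that, for small $\eta$ and every $j$,
$$\int_We^{Ly_j}f\ge(1-\varepsilon)\omega_jL^{-2},\qquad m_j:=\frac{\omega_j}{2\omega}\big(P_0(W)+\Delta\big)\le(1-3\varepsilon)\omega_jL^{-2}. \tag{14}$$

*Faces.* Let $\tau=L^{-3/2}$ and $t=\zeta\tau$, where $\zeta>0$ is a small constant with $2k\zeta\le\varepsilon\min_j\omega_j$. Put
$$S_j=\{0<y_j<\tau,\ -3<y_l<-2\text{ for }l\ne j\}\subseteq A^c.$$
For $l\ne j$, the translates $S_j\pm e_l-\tau e_j$ lie in $A\setminus W$. For $a\in\mathbb R^k$ define
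$$\nu_j=\sum_{l\ne j}\sum_\pm\Big(t\pm\frac{a_l}2\Big)\big(u_{S_j\pm e_l-\tau e_j}-u_{S_j}\big)-m_ju_{S_j},\qquad\nu=\mathbf 1_Wf+\sum_j\nu_j.$$
Then $\hat\nu(0)=-\Delta$, and
$$\hat\nu_j=\hat u_{S_j}\Big[\sum_{l\ne j}\sum_\pm\Big(t\pm\frac{a_l}2\Big)\chi(\pm\lambda_l-\tau\lambda_j)+\sum_{l\ne j}a_l\lambda_l-2(k-1)t\tau\lambda_j-m_j\Big]. \tag{15}$$
The gradient of $\hat\nu$ at zero is $(k-1)a$ plus a vector of size $O(L^{-2})$ that does not depend on $a$. Choose $a$ so that this gradient equals $-v$. Then $|a|=O(L^{-2}\sqrt\ell)=o(t)$. Each $\nu_j$ is feasible and bounded by $C\zeta$, and $\int|\nu|=O(L^{-3/2})=O(\Delta^{3/5})$. So (R1) holds if $\zeta$ is small enough.

Write $\lambda_{-j}$ for $\lambda$ without its $j$-th coordinate. One of the numbers $\pm\lambda_l-\tau\lambda_j$ has modulus at least $|\lambda_l|$. Hence the double sum in (15) is at least
$$bt\min(|\lambda_{-j}|^2,|\lambda_{-j}|).$$
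For $\|\theta\|\le1/\ell$, these sums together contribute at least $bt|\lambda|^2$ to $\hat\nu$. The remaining part of $\hat\nu$ has value $-\Delta$ and gradient $-v$ at zero, and its Hessian there is $O(L^{-2}\sqrt\ell)=o(t)$, uniformly on this ball. This proves (2).

Now let $1/\ell\le\|\theta\|\le L$, so that $2b_1/\ell\le|\lambda|\le CL$ for a constant $b_1>0$. If $|\lambda_{-j}|\ge b_1/\ell$, the double sum in (15) is at least $bt|\lambda_{-j}|/\ell$, while the other terms in the bracket are $O(L^{-2}\ell|\lambda_{-j}|)$. Thus $\hat\nu_j>0$.

At most one index $j$ has $|\lambda_{-j}|<b_1/\ell$. For such an index, $|\lambda_j|\le L+o(1)$ because $\Sigma_{jj}=1$, and $\hat u_{S_j}=1+o(1)$. By (14) and (15),
$$\hat\nu_j\ge-(1-2\varepsilon+o(1))\,\omega_jL^{-2},\qquad\int_We^{\lambda'y}f\ge(1-\varepsilon-o(1))\,\omega_jL^{-2}.$$
So $\hat\nu>0$ in this case too, which proves (R3).

For fixed $\theta\ne0$, some $\lambda_{-j}$ is non-zero. The corresponding $\hat\nu_j$ is at least $b(\theta)t$, and all negative contributions are $o(t)$. ∎

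**Lemma 11.** *Let $T$ be the maximum statistic, and let $\phi$ be a level $\delta$ test with $\pi_\phi\ge\pi_{\sup}-e^{-L^2/2}$ at all alternatives. Put $Y_j=X_j-c$, $U_j=e^{LY_j}$ and $\Psi=\sum_jU_j-1$. Then, as $L\to\infty$ and uniformly in $\phi$,*
$$\mathbb E_0[\phi\mathbf 1_A\Psi_-]\le\big(2-\pi^2/6+o(1)\big)\,\omega L^{-2}.$$
*In particular (10) holds, since $\Psi_-\ge1-ke^{-Ls}$ on $\{T\le c-s\}$.*

**Proof.** The alternative $L\Sigma e_j$ has likelihood ratio $U_je^{Lc-L^2/2}$ with respect to $P_0$. The power constraints at these $k$ alternatives and the level constraint at zero give
$$\mathbb E_0[(\phi-\phi_{\sup})\Psi]\ge-ke^{-Lc}.$$
Off $A$ we have $\Psi>0$ and $\phi\le\phi_{\sup}$. Hence
$$\mathbb E_0[\phi\mathbf 1_A\Psi_-]\le\mathbb E_0[\mathbf 1_A\Psi_+]+ke^{-Lc}.$$
Each $U_l$ other than the two largest is bounded by the geometric mean of the three largest. Therefore
$$\Psi_+\le\sum_{i<j}(U_i+U_j-1)_++k\sum_{i<j<l}(U_iU_jU_l)^{1/3}.$$
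Each triple product has expectation $O(L^{-3})$ on $A$. By dominated convergence and (13),
$$L^2\,\mathbb E_0\big[\mathbf 1_A(U_i+U_j-1)_+\big]\longrightarrow\omega_{ij}\iint_H(e^{-s_1}+e^{-s_2}-1)=\Big(2-\frac{\pi^2}6\Big)\omega_{ij}.$$
Summing over $i<j$ completes the proof. ∎
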